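# DIFFUSIONS VERSUS SINGLE-SITE UPDATES FOR COORDINATEWISE SMOOTH ENERGIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gibbs density $\pi\propto e^{-U}$ can be approached by running a diffusion, or by changing one coordinate at a time with the Metropolis algorithm or the Gibbs sampler. We compare the two when $|\partial_i^2U|\le L$ for each $i$, assuming neither convexity nor any bound on the mixed derivatives. On $[0,1]^n$, if $\nabla U$ has no normal component at the boundary, the spectral gap per sweep of the Gibbs sampler, and of Metropolis with a suitable step, is at least $c(L)n^{-1/2}$ times that of the diffusion. On $\mathbb R^n$ the same loss holds up to logarithmic factors: for mixing from a warm start under a Poincaré inequality, and for the spectral gap under a logarithmic Sobolev inequality. Examples on both spaces show that the exponent $1/2$ cannot be improved. If the pure derivatives are bounded up to order $k$, the sharp exponent is $1/k$.

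**Key words.** Gibbs sampler, Metropolis algorithm, diffusion, spectral gap, simulated annealing

**AMS(MOS) subject classifications.** 60J60, 60J22, 65C05

## 1. Introduction.

There are two standard ways to bring a point of $[0,1]^n$ or $\mathbb R^n$ into equilibrium with the density $\pi\propto e^{-U}$. We can move all coordinates at once, by solving

$$dx_t=-\nabla U(x_t)\,dt+\sqrt2\,dw_t. \tag{1.1}$$

Or we can pick one coordinate and change it alone, either by proposing a small displacement (the Metropolis algorithm) or by drawing a new value from its conditional law (the Gibbs sampler). Either method becomes an annealing algorithm when $U$ is replaced by $U/T$ and $T$ is lowered. Let us call $n$ single-coordinate updates a *sweep*, and set one sweep against one unit of time in (1.1). How much faster can the diffusion be?

An update sees $U$ only along a coordinate line, so the natural hypothesis is

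$$|\partial_i^2U|\le L,\qquad i=1,\dots,n. \tag{1.2}$$

This is much weaker than a bound on the Hessian: $\cos(x_1+\dots+x_n)$ satisfies (1.2) with $L=1$, and its Hessian has norm up to $n$. In optimization (1.2) is enough. Under a Polyak–Łojasiewicz inequality, a sweep of random coordinate descent has the same guarantee as time $1/L$ of gradient flow, whether or not $U$ is convex (Nesterov [18], Karimi, Nutini and Schmidt [15]). The logarithmic Sobolev inequality is the corresponding inequality for relative entropy. One might therefore expect single-site updates to keep pace with the diffusion, to within a factor independent of $n$.

We show that they do not, and we find the size of the loss. For illustration, let $U$ satisfy (1.2) on $\mathbb R^n$, with $L$ and the logarithmic Sobolev constant both of order one. Then both single-site schemes relax within $O(n^{3/2}\log n)$ updates. For some such $U$, the Gibbs sampler needs order $n^{3/2}/\log n$ updates, in whatever prescribed order it visits the coordinates.

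The loss has a simple source. Consider the collective variable $W=n^{-1/2}\sum_i\cos(2\pi Nx_i)$. The diffusion renews $W$ in time $N^{-2}$, whereas single-site updates need a full sweep. A barrier that depends on $W$ alone is therefore crossed $N^2$ times faster by the diffusion, and (1.2) allows such a barrier as long as $N^2$ is somewhat below $\sqrt n$. Our main estimate says that nothing worse can happen.

The question comes from Geman and Hwang [10]. They studied the diffusion as an alternative to a continuous-valued version of the single-site annealing of Geman and Geman [9], and left the comparison of the two to future experiments. In fixed dimension, the convergence of small-step Metropolis chains to the diffusion was established by Gelfand and Mitter [8]. Spectral versions are due to Lebeau and Michel [16] and to Diaconis, Lebeau and Michel [5].

In high dimension the closest result is that of Ascolani, Lavenant and Zanella [2]. For strongly convex $U$ they prove, under (1.2), that the Gibbs sampler contracts entropy at a dimension-free rate per sweep. Without convexity, Goyal, Deligiannidis and Kantas [12] bound its conductance under a Poincaré or logarithmic Sobolev inequality. They assume a Lipschitz bound on $U$ or on its full gradient, or regularity of each conditional law in the remaining variables. Chains that move all coordinates together are treated in [1] and [17].

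We split a function into a smooth part, to which the inequality for the diffusion applies, and a small remainder. This device appears in [16], and the recent preprint [6] formulates it as a general transfer criterion. The new points here, as far as we know, are a splitting that uses no mixed derivatives of $U$, and the examples showing that its cost is necessary.

## 2. Statement of results.

Let $\pi=e^{-U}/Z$ be a probability density on $[0,1]^n$ or $\mathbb R^n$, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\pi)$. On the cube we unfold as in [10]: every function is extended evenly in each variable, with period 2. The diffusion and the Metropolis proposals are then reflected at the boundary.

Fix an integer $k$. We assume that $U$ and the derivatives named below are continuous, and that one of the following holds.

(A) The space is $[0,1]^n$, $k\ge1$, $R\ge1$, and the extension of $U$ satisfies $|\partial_i^jU|\le R^j$ for all $i$ and $1\le j\le k$.

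(B) The space is $\mathbb R^n$, $k\ge2$, and $|\partial_i^jU|\le L^{j/2}$ for all $i$ and $2\le j\le k$.

For $k=2$, (B) is just (1.2). On the cube, (1.2) and the boundary condition of [10], that $\nabla U$ has zero normal component, give (A) with $k=2$ and $R=\max(1,L)$. Throughout, $c$ and $C$ are positive constants that depend only on $k$.

Let $E_i$ be conditional expectation given all coordinates except the $i$th, and put $\tau_{i,s}f(x)=f(x+se_i)-f(x)$. The Dirichlet forms of the diffusion, the Gibbs sampler, and the Metropolis algorithm with proposals uniform on $[-\sigma,\sigma]$ are

$$\mathcal E(f)=\int|\nabla f|^2\,d\pi,\qquad \mathcal G(f)=\sum_i\|f-E_if\|^2,$$

$$\mathcal M_\sigma(f)=\frac1{4\sigma}\sum_i\int_{-\sigma}^{\sigma}\!\int(\tau_{i,s}f)^2\min\{\pi(x),\pi(x+se_i)\}\,dx\,ds .$$

The last two measure time in sweeps. A Metropolis update of coordinate $i$ is a self-adjoint contraction that fixes $E_if$. Hence

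$$\mathcal M_\sigma\le2\mathcal G, \tag{2.1}$$

and every lower bound for Metropolis is also one for the Gibbs sampler.

Write $0=\lambda_0\le\lambda_1\le\cdots$ and $0=\gamma_0(\sigma)\le\gamma_1(\sigma)\le\cdots$ for the min–max values of $\mathcal E$ and $\mathcal M_\sigma$ in $L^2(\pi)$. Thus $\lambda_1$ and $\gamma_1(\sigma)$ are the spectral gaps. Let $\rho$ be the largest constant such that $\rho\operatorname{Ent}_\pi(f^2)\le2\mathcal E(f)$ for all $f$. Then $\rho\le\lambda_1$.

**THEOREM 1.** *Assume* (A). *For $0<\sigma\le1/R$ and every $m\ge1$,*

$$c\,\min\Big\{\sigma^2,\frac1{n^{1/k}R^2}\Big\}\min\{\lambda_m,R^2\}\ \le\ \gamma_m(\sigma)\ \le\ C\sigma^2\lambda_m .$$

*For $m=1$, $\min\{\lambda_1,R^2\}$ may be replaced by $\lambda_1$. In particular, the Gibbs sampler has gap at least $c\lambda_1/(n^{1/k}R^2)$.*

**THEOREM 2.** *Assume* (B), *and let $\sigma=L^{-1/2}$.*

(i) *Suppose $\lambda_1>0$, and put $\kappa=\max(1,L/\lambda_1)$. For bounded $f$ and $0<\delta\le1/2$,*

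$$\operatorname{Var}_\pi f\le Cn^{1/k}\kappa\log(n\kappa/\delta)\,\mathcal M_\sigma(f)+\delta\,(\operatorname{osc}f)^2. \tag{2.2}$$

*Consequently, let the initial law have density at most $\Lambda$ with respect to $\pi$, and let $0<\varepsilon\le1/2$. The random-scan Gibbs sampler and the lazy random-scan Metropolis algorithm are within $\chi^2$-divergence $\varepsilon^2$ of $\pi$ after*

$$Cn^{1+1/k}\kappa\log^2(n\kappa\Lambda/\varepsilon)$$

*updates.*

(ii) *Suppose $\rho>0$, and put $\kappa=\max(1,L/\rho)$. Then*

$$\gamma_1(\sigma)\ge\frac{c}{n^{1/k}\kappa\log(2n\kappa)} .$$

**THEOREM 3.** *Let $n\ge C$, and let $N\ge C$ be an integer with $N^k\log N\le\sqrt n$. There is a smooth $U$ satisfying* (A) *with $R\le C$, and for $k\ge2$ also one satisfying* (B) *with $L\le C$, such that:*

(i) *$\rho\ge c$, and $\operatorname{Hess}U\ge-CN^2\log N$;*

(ii) *the Gibbs sampler, and Metropolis with any $\sigma$, have gap at most $C/N^2$;*

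(iii) *from some initial law of density at most 2 with respect to $\pi$, the Gibbs sampler stays at total variation distance at least $1/4$ from $\pi$ for $cnN^2$ updates. This holds for every order of the coordinates that is chosen independently of the state.*

*Remarks.* (1) The largest permitted $N$ has $N^2$ of order $n^{1/k}(\log n)^{-2/k}$. So the power of $n$ in Theorems 1 and 2 is sharp for every $k$. We make no such claim for the logarithms.

(2) By Theorem 1, $\gamma_1(\sigma)$ is within constant factors of the diffusion prediction $\sigma^2\lambda_1$ whenever $R\sigma\le n^{-1/(2k)}$. By Theorem 3 the prediction can fail once $R\sigma$ is much larger than $n^{-1/(2k)}(\log n)^{1/k}$. For $k=2$ the threshold step size is thus $n^{-1/4}$, up to logarithms.

(3) Let $U$ be an energy on the cube as in [10], satisfying (1.2) with $L\ge1$, and let $T\le1$. Then $U/T$ satisfies (A) with $k=2$ and $R=L/T$. The diffusion $dx_t=-\nabla U\,dt+\sqrt{2T}\,dw_t$ has gap $T\lambda_1$, where $\lambda_1$ belongs to $U/T$. So Metropolis with step $T/L$ has gap at least $cT/(L^2\sqrt n)$ times that of the diffusion, however the wells of $U$ are arranged.

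(4) The loss is caused by negative curvature. If $U$ is $C^2$ (after extension, on the cube), $\operatorname{Hess}U\ge-K$ with $K\ge0$, and $\partial_i^2U\le L$, then

$$\text{the Gibbs sampler has gap at least }\ \lambda_1/(\lambda_1+K+L). \tag{2.3}$$

This is elementary and we do not claim it as new. A bound of the same order follows by combining [2] with the proximal sampler of [4], and a short proof ends §3. It covers the local random fields of image processing, where bounded neighborhoods and uniformly smooth interactions make $K$ independent of $n$. When $L$ and $\lambda_1$ are of order one, Theorem 3 shows that (2.3) is sharp to within a logarithm for $K\le\sqrt n$. For larger $K$ the loss saturates, by Theorems 1 and 2.

(5) On $\mathbb R^n$ with only $\lambda_1>0$, we obtain the weak Poincaré inequality (2.2), in the sense of [19], and not a spectral gap. We do not prove entropy contraction. Nor do we charge the diffusion for its discretization.

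## 3. Proof of Theorems 1 and 2.

The proofs rest on three lemmas, of which the first is the essential one.

**LEMMA 1.** *Let $w\ge0$ be integrable and not identically zero on a torus $(\mathbb R/P\mathbb Z)^n$. Suppose that its weak derivatives satisfy $|\partial_i^jw|\le R^jw$ for all $i$ and $1\le j\le k$, for some $R>0$. If $0<h\le cR^{-1}n^{-1/(2k)}$, then for every $f\in L^2$,*

$$\inf_{g\in C^\infty}\int\big(R^2(f-g)^2+|\nabla g|^2\big)w\,dx\ \le\ \frac C{h^2}\sum_i\frac1{2h}\int_{-h}^h\!\int(\tau_{i,s}f)^2w\,dx\,ds .$$

**LEMMA 2.** *Assume* (A) *and $\sigma\le1/R$, or* (B) *and $\sigma\le L^{-1/2}$. Then $\mathcal M_h\le C\mathcal M_\sigma$ for $h\le\sigma/2$.*

**LEMMA 3.** *Assume* (B) *with $L=1$. Let $0<\delta\le1/2$ and $R^2=\log(4n^2/\delta)$. For every measurable $f:\mathbb R^n\to[0,1]$ there is a bounded smooth $g$, with bounded gradient, such that*

$$R^2\|f-g\|^2+\mathcal E(g)\le Cn^{1/k}R^2\big(\mathcal M_1(f)+\delta\big).$$

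We take these for granted for the moment and deduce the theorems.

*Proof of Theorem 1.* The density $\pi$ varies by at most a factor $e$ along coordinate segments of length $1/R$. The Cauchy–Schwarz inequality therefore gives $\mathcal M_\sigma\le C\sigma^2\mathcal E$, and the upper bound follows.

By the chain rule, $w=\pi$ satisfies the hypothesis of Lemma 1 on $(\mathbb R/2\mathbb Z)^n$, with $CR$ in place of $R$. Take $h=\min\{\sigma/2,\ cR^{-1}n^{-1/(2k)}\}$. When $f$ is even in each variable, averaging $g$ over the reflections does not increase the left side of Lemma 1. Lemmas 1 and 2 thus give, on the cube,

$$Q(f):=\inf_g\big(R^2\|f-g\|^2+\mathcal E(g)\big)\le Ch^{-2}\mathcal M_h(f)\le Ch^{-2}\mathcal M_\sigma(f).$$

The form $Q$ is diagonal in an eigenbasis of $\mathcal E$, with eigenvalues

$$\frac{R^2\lambda_m}{R^2+\lambda_m}\ge\frac12\min\{\lambda_m,R^2\}.$$

The lower bound follows by min–max.

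Finally, the conditional density of $x_1$ has an $R$-Lipschitz logarithm, so it is bounded by $CR$. Hence $\operatorname{Var}_\pi x_1\ge c/R^2$, and $\lambda_1\le CR^2$. ∎

*Proof of Theorem 2.* Rescale so that $L=\sigma=1$, and write $\mathcal M=\mathcal M_1$.

(i) We may assume that $f$ has infimum 0 and supremum 1. Apply Lemma 3 with $\delta'=c_0(\delta/(n\kappa))^2$ in place of $\delta$. Then

$$\operatorname{Var}_\pi f\le2\|f-g\|^2+2\kappa\,\mathcal E(g)\le Cn^{1/k}\kappa\log(4n^2/\delta')\big(\mathcal M(f)+\delta'\big).$$

For a small enough constant $c_0$, the term containing the factor $\delta'$ is at most $\delta$. This is (2.2).

Let $P$ be one update of either chain. It is self-adjoint with spectrum in $[0,1]$, and $\langle u,(I-P)u\rangle\ge\mathcal M(u)/(2n)$, using (2.1) for the Gibbs sampler. The density $u_t$ after $t$ updates takes values in $[0,\Lambda]$, and since $P^2\le P$,

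$$\operatorname{Var}_\pi u_{t+1}\le\operatorname{Var}_\pi u_t-\mathcal M(u_t)/(2n).$$

Use (2.2) with $\delta=\varepsilon^2/(2\Lambda^2)$, and let $a\ge1$ be the coefficient of $\mathcal M$ there. We obtain

$$\operatorname{Var}_\pi u_{t+1}-\frac{\varepsilon^2}2\le\Big(1-\frac1{2na}\Big)\Big(\operatorname{Var}_\pi u_t-\frac{\varepsilon^2}2\Big).$$

Since $\operatorname{Var}_\pi u_0\le\Lambda$, it suffices to take $t\ge2na\log(2\Lambda/\varepsilon^2)$.

(ii) Put $a=n^{1/k}\kappa\log(2n\kappa)$. Suppose that $0\le f\le1$, and that $p=\pi(f>0)$ lies in $(0,1/2]$. Let $q=\pi(f=1)$. We claim that

$$q\le p/8+Ca\,\mathcal M(f). \tag{3.1}$$

Apply Lemma 3 with $\delta=c_0p/(n\kappa)^2$, and put $X=n^{1/k}(\mathcal M(f)+\delta)$. Then $\|f-g\|^2\le CX$ and $\mathcal E(g)\le CR^2X$.

If $\|f-g\|^2>p/256$, then $q\le p\le CX$.

Otherwise let $\tilde g=(g-\frac12)_+$. By Chebyshev's inequality,

$$\pi(\tilde g>0)\le65p/64\le\sqrt p,\qquad \pi(\tilde g\ge1/4)\ge q-p/16 .$$

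Jensen's inequality gives $\operatorname{Ent}_\pi(\tilde g^2)\ge\|\tilde g\|^2\log(1/\pi(\tilde g>0))$. The logarithmic Sobolev inequality therefore yields

$$(q-p/16)\log(1/p)\le C\kappa R^2X .$$

Now $R^2\le C\log(2n\kappa/c_0)\log(1/p)$. So in both cases

$$q\le p/16+Cn^{1/k}\kappa\log(2n\kappa/c_0)\big(\mathcal M(f)+\delta\big).$$

For small $c_0$ the term containing $\delta$ is at most $p/16$, and (3.1) follows.

We finish with the usual dyadic truncation (see [3]). Let $f\ge0$ be in $L^2(\pi)$ with $\pi(f>0)\le1/2$. For $j\in\mathbb Z$ put

$$f_j=\min\{1,(2^{-j}f-1)_+\},\qquad p_j=\pi(f>2^j),\qquad S=\sum_j4^jp_j .$$

Then $\|f\|^2\le4S<\infty$ and $\pi(f_j=1)\ge p_{j+1}$. The increments of the functions $2^jf_j$ have a common sign and add up to the increment of $f$, so $\sum_j4^j\mathcal M(f_j)\le\mathcal M(f)$.

Multiply (3.1) for $f_j$ by $4^j$ and sum. This gives $S/4\le S/8+Ca\mathcal M(f)$, and hence $\|f\|^2\le Ca\mathcal M(f)$. For general $f$, subtract a median and apply this to the positive and negative parts, whose forms add up to at most $\mathcal M(f)$. ∎

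*Proof of Lemma 1.* Rescale so that $R=1$. Mollification preserves the hypothesis. The case $j=1$ makes $\log w$ Lipschitz, so a fine mollification changes $w$ by at most a factor 2. We may therefore assume that $w$ is smooth and positive. Both sides of the inequality are continuous in $f\in L^2$, so we also take $f$ smooth.

In this proof, norms are those of $L^2(w\,dx)$. Put

$$d_i(u)^2=\frac1{2h}\int_{-h}^h\|\tau_{i,s}u\|^2\,ds .$$

For $\epsilon>0$, let $Du$ be the family consisting of all the functions $h^{-1}\tau_{i,s}u$ together with $\sqrt\epsilon\,\nabla u$. We give it the natural inner product, so that

$$\|Du\|^2=h^{-2}\sum_id_i(u)^2+\epsilon\|\nabla u\|^2 .$$

Notice that $D$ commutes with each $\partial_i$. This is what will allow us to avoid mixed derivatives of $w$.

Let $B$ be the self-adjoint operator of the form $\|Du\|^2$. It is the sum of the elliptic operator $-\epsilon w^{-1}\operatorname{div}(w\nabla\cdot)$ and an operator that is bounded on every Sobolev space. Hence $B$ has discrete spectrum and smooth eigenfunctions, and its kernel consists of the constants. Let $V$ be the finite-dimensional span of the eigenfunctions with eigenvalues in $(0,1]$. We will show that

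$$\|\nabla g\|^2\le C\|Dg\|^2\qquad\text{for all }g\in V, \tag{3.2}$$

with $C$ independent of $\epsilon$.

This suffices. Let $g$ be the orthogonal projection of $f$ onto the span of $V$ and the constants. Then $\|f-g\|\le\|Df\|$ and $\|Dg\|\le\|Df\|$. So the left side of the lemma is at most $C\|Df\|^2$, and we let $\epsilon\to0$.

Fix $i$, and write $\partial=\partial_i$, $\tau_s=\tau_{i,s}$ and $d=d_i$. We first record two inequalities for smooth $u$. Average the identity

$$s\,\partial u=\tau_su-\int_0^s\tau_r\partial u\,dr$$

over $s\in[0,h]$ and take norms. The result is

$$\|\partial u\|\le C\big(h^{-1}d(u)+d(\partial u)\big). \tag{3.3}$$

Next, the one-dimensional interpolation inequality on an interval $J$ of length $h$ reads

$$\int_J|v'|^2\le Ch^{-2}\int_Jv^2+Ch^{2k-2}\int_J|v^{(k)}|^2 .$$

Use it on the segment from $x$ to $x+he_i$, where $w$ varies by at most a factor $e$. Multiplying by $w(x)$ and integrating over $x$ gives $\|\partial v\|\le C(h^{-1}\|v\|+h^{k-1}\|\partial^kv\|)$. Take $v=\tau_su$, average over $s$, and insert the result in (3.3):

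$$\|\partial u\|\le C\big(h^{-1}d(u)+h^{k-1}d(\partial^ku)\big). \tag{3.4}$$

The main step is to bound the derivatives of an element of $V$ in the single direction $i$. This is the classical method of differentiating an equation in divergence form (compare [11, Chapter 8]). With suprema taken over $g\in V$ such that $\|Dg\|\le1$, define

$$a_j=\sup\|D\partial^jg\|\quad(j\ge0),\qquad b_j=\sup\|\partial^jg\|\quad(j\ge1),\qquad b_0=1 .$$

These numbers are finite, and $a_0\le1$. Since $d(u)\le h\|Du\|$, (3.3) gives

$$b_j\le C(a_{j-1}+ha_j),\qquad j\ge1. \tag{3.5}$$

Take such a $g$, and let $F=Bg$. The eigenvalues involved are at most 1, so $F\in V$, $\|F\|\le1$ and $\|DF\|\le1$. Consequently $\|\partial^lF\|\le b_l$ for all $l\ge0$.

For every smooth $\phi$ we have $\int w\,Dg\cdot D\phi\,dx=\int wF\phi\,dx$. Choose $\phi=(-1)^j\partial^{2j}g$, where $1\le j\le k$, and integrate by parts $j$ times in $x_i$:

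$$\int\partial^j(wDg)\cdot D\partial^jg\,dx=\int\partial^j(wF)\,\partial^jg\,dx .$$

Expand both sides by Leibniz's rule, and use $|\partial^lw|\le w$. The term on the left in which no derivative falls on $w$ is $\|D\partial^jg\|^2$. Bounding the other terms by the Cauchy–Schwarz inequality and taking the supremum over $g$, we get

$$a_j^2\le2^ja_j\sum_{l<j}a_l+2^jb_j\sum_{l\le j}b_l .$$

Suppose that $a_0,\dots,a_{j-1}\le C$. By (3.5), $b_l\le C$ for $l<j$, and $b_j\le C(1+ha_j)$. Therefore

$$a_j^2\le C(1+a_j+h^2a_j^2).$$

Since $h\le c$, the last term can be absorbed on the left, and $a_j\le C$. By induction $a_k\le C$. We have shown that

$$d_i(\partial_i^kg)\le h\|D\partial_i^kg\|\le Ch\|Dg\|\qquad\text{for every }i\text{ and every }g\in V .$$

Finally, square (3.4) and sum over $i$:

$$\|\nabla g\|^2\le Ch^{-2}\sum_id_i(g)^2+Ch^{2k-2}\sum_id_i(\partial_i^kg)^2\le C\big(1+nh^{2k}\big)\|Dg\|^2 .$$

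As $nh^{2k}\le1$, this is (3.2). ∎

*Proof of Lemma 2.* Work on one coordinate line. Each point $x$ is an endpoint of an interval $I(x)$ of length $\sigma/2$ on which $U\le U(x)+1/2$. Under (A) either side will do. Under (B), take the side toward which $U$ does not increase to first order.

If $|y-x|\le h$ and $z\in I(x)$, then $|z-x|\le\sigma$ and $|z-y|\le\sigma$. Moreover, $\min\{\pi(x),\pi(y)\}$ is at most $e^{1/2}$ times each of $\min\{\pi(x),\pi(z)\}$ and $\min\{\pi(y),\pi(z)\}$. Multiply

$$(f(x)-f(y))^2\le2(f(x)-f(z))^2+2(f(y)-f(z))^2$$

by $\min\{\pi(x),\pi(y)\}$. Average over $z\in I(x)$ and over $y\in[x-h,x+h]$, and integrate over $x$. Each of the two resulting terms is at most a constant times the contribution of this line to $\mathcal M_\sigma(f)$. ∎

*Proof of Lemma 3.* Lemma 1 does not apply to $\pi$, because $\partial_iU$ is unbounded. We replace $\pi$ by a nearby density to which it does apply.

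Put $\theta=e^{-R^2}=\delta/(4n^2)$, and note that $R\ge1$. Let $\chi$ be the probability density on $\mathbb R$ proportional to $\exp(-\sqrt{1+R^2s^2})$. It satisfies $|\chi^{(j)}|\le CR^j\chi$ for $j\le k$. With $*_i$ denoting convolution in the $i$th variable, define

$$K_iu=(1-\theta)u+\theta\,\chi*_iu,\qquad w=K_1\cdots K_n\pi .$$

Thus $w$ is the law of a sample from $\pi$ in which each coordinate has been perturbed with probability $\theta$. In particular,

$$\pi/2\le w\le\pi+w',\qquad\text{where }w'\ge0\text{ and }\int w'\le n\theta. \tag{3.6}$$

We first show that

$$|\partial_i^j\pi|\le CR^jK_i\pi,\qquad1\le j\le k. \tag{3.7}$$

Fix $x$ and let $r=|\partial_iU(x)|$. By (B), $|\partial_i^j\pi(x)|\le C(1+r)^j\pi(x)$. Since $K_i\pi\ge\pi/2$, this settles the case $r\le20R$.

If $r>20R$, move from $x$ a distance $s\in[R,2R]$ in the downhill direction along the $i$th axis. This lowers $U$ by at least $rR-2R^2$, and $\chi$ gives these displacements mass at least $ce^{-2R^2}$. So

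$$K_i\pi(x)\ge c\,e^{rR-5R^2}\pi(x)\ge c\,e^{r/2}\pi(x),$$

which proves (3.7).

Combining (3.7) with the bounds on $\chi^{(j)}$ gives $|\partial_i^jK_i\pi|\le CR^jK_i\pi$. The other operators $K_l$ are positive and commute with $\partial_i$. Hence

$$|\partial_i^jw|\le(CR)^jw\qquad\text{for all }i\text{ and }1\le j\le k .$$

The same inequalities hold for the periodization $\sum_{m\in\mathbb Z^n}w(\cdot+Pm)$.

Apply Lemma 1 to this periodization, with $h=cR^{-1}n^{-1/(2k)}\le1/2$, and to the $P$-periodic function $f_P$ that agrees with $f$ on $[-P/2,P/2)^n$. Unfold the integrals to $\mathbb R^n$. As $P\to\infty$, $f_P\to f$ boundedly and pointwise. So for large $P$ we obtain a smooth periodic $g$ with

$$\int\big(R^2(f-g)^2+|\nabla g|^2\big)w\,dx\le\frac C{h^2}\Big(\delta+\sum_i\frac1{2h}\int_{-h}^h\!\int(\tau_{i,s}f)^2w\,dx\,ds\Big). \tag{3.8}$$

By (3.6), the left side is at least $\frac12(R^2\|f-g\|^2+\mathcal E(g))$. On the right, replacing $w$ by $\pi$ costs at most $n^2\theta\le\delta$ inside the parentheses.

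It remains to pass from $\pi$ to the Metropolis weight. By (B),

$$\pi(x+se_i)\ge\pi(x)\exp\big(-s\,\partial_iU(x)-s^2/2\big). \tag{3.9}$$

Integrating over $x$ gives $\int e^{-s\partial_iU}d\pi\le e^{s^2/2}$ for all $s$. Therefore

$$\pi(|\partial_iU|>2R)\le2e^{-2R^2}\le2\theta .$$

Where $|\partial_iU|\le2R$, (3.9) gives $\pi(x+se_i)\ge c\pi(x)$ for $|s|\le h$. The sum in (3.8) is thus at most $C\mathcal M_h(f)+C\delta$, and Lemma 2 completes the proof. ∎

*Proof of* (2.3). Let $A_i=-\partial_i^2+(\partial_iU)\partial_i$ and $A=\sum_iA_i$. Let $u$ be smooth and compactly supported (on the cube, smooth, even and periodic). Bochner's formula, in one variable and in $n$ variables, gives

$$\|A_iu\|^2=\|\partial_i^2u\|^2+\int\partial_i^2U\,(\partial_iu)^2d\pi,$$

$$\|Au\|^2=\|\operatorname{Hess}u\|^2+\int\operatorname{Hess}U(\nabla u,\nabla u)\,d\pi .$$

Consequently

$$\sum_i\|A_iu\|^2\le\|Au\|^2+(K+L)\mathcal E(u)\le\Big(1+\frac{K+L}{\lambda_1}\Big)\|Au\|^2 .$$

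Since $E_iA_iu=0$, we have $\langle f,Au\rangle=\sum_i\langle f-E_if,A_iu\rangle$. It follows that

$$\langle f,Au\rangle^2\le\Big(1+\frac{K+L}{\lambda_1}\Big)\mathcal G(f)\,\|Au\|^2 .$$

These $u$ form a core for $A$ (see [3]), so the functions $Au$ are dense among those of mean zero. Taking the supremum over $\|Au\|\le1$ gives (2.3). ∎

## 4. Proof of Theorem 3.

Fix a smooth even function $v:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and 0 outside $[-2,2]$. Define

$$W(x)=\sqrt{2/n}\,\sum_i\cos(2\pi Nx_i),\qquad H(x)=2(\log N)\,v(W(x)).$$

On the cube take $U=H$. On $\mathbb R^n$ take $U=H+\sum_iU_0(x_i)$, where $e^{-U_0}$ is the standard normal density convolved with the uniform density on $[0,1/N]$.

For $1\le j\le k$, the chain rule gives

$$|\partial_i^jH|\le CN^j(\log N)/\sqrt n\le C .$$

It also gives $\operatorname{Hess}H\ge-CN^2\log N$, because $|\nabla W|\le CN$ and $\operatorname{Hess}W$ is diagonal with entries at most $CN^2/\sqrt n$ in absolute value.

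Up to a constant, $t^2/2-U_0(t)$ is the cumulant generating function of a probability measure on $[0,1/N]$. So $U_0$ is convex, and its derivatives of orders $2,\dots,k$ are bounded by $C$. This verifies (A) or (B), and the Hessian bound in (i).

Changing one coordinate changes $W$ by at most $\sqrt{8/n}$. It therefore changes $H$ by at most $C$.

*The diffusion is fast.* We use a two-scale decomposition, of the kind found in [13]. Let $Y$ be uniform on $(\mathbb R/2\mathbb Z)^n$ in the first case, and standard normal on $\mathbb R^n$ in the second. Given $Y=y$, let $X$ have density $e^{-H}/z$ on the box $y+[0,1/N]^n$.

Since $H$ has period $1/N$ in each variable, the normalizing constant $z$ does not depend on $y$. It follows that $X$ has law $\pi$ (unfolded, in the first case). For smooth bounded $f$ with bounded gradient, put $F(y)^2=E[f(X)^2\mid Y=y]$. Then

$$\operatorname{Ent}_\pi(f^2)=E\big[\operatorname{Ent}(f^2\mid Y)\big]+\operatorname{Ent}\big(F(Y)^2\big). \tag{4.1}$$

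The uniform law on the box satisfies $\operatorname{Ent}(f^2)\le CN^{-2}E|\nabla f|^2$. By the perturbation principle of Holley and Stroock [14], the factor $e^{-H}$ multiplies the constant by at most $e^{\operatorname{osc}H}\le N^2$. So the first term of (4.1) is at most $C\mathcal E(f)$.

For the second term, let $x^{(i)}$ denote $x$ with its $i$th coordinate replaced by $y_i$. The derivative of $F^2$ in $y_i$ is a difference of integrals over two opposite faces of the box, and $H$ agrees on these faces. Hence

$$\partial_{y_i}F^2=E\big[\,2f(X)\,\partial_if(X)\,e^{H(X)-H(X^{(i)})}\ \big|\ Y=y\big].$$

The exponential factor is at most $C$. So $|\nabla F^2|\le C\,E[\,|f|\,|\nabla f|\mid Y]$, and by the Cauchy–Schwarz inequality $|\nabla F|^2\le C\,E[\,|\nabla f|^2\mid Y]$.

The law of $Y$ satisfies a logarithmic Sobolev inequality with a constant independent of $n$ (see [3]). The second term of (4.1) is therefore also at most $C\mathcal E(f)$. This proves that $\rho\ge c$.

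*Single-site updates are slow.* Let $\mu$ be the product measure obtained by omitting $H$ from $U$. Under $\mu$, the phases $Nx_i$ modulo 1 are independent and uniform. So $W$ is symmetric, has no atoms, and satisfies $\mu(|W|>2)\ge c$ for large $n$, by the central limit theorem. Hence $\int e^{-H}d\mu\ge c$, and

$$\pi(|W|\le1)\le CN^{-2}.$$

Since $v$ is even, $W$ is also symmetric under $\pi$.

Let $f=\max\{-1,\min\{1,2W\}\}$. It has mean zero, and for $N\ge C$,

$$\int|f|\,d\pi\ge\int f^2\,d\pi\ge\pi(|W|>1)\ge3/4 .$$

For large $n$, if $|W(x)|>1$ then $f$ is constant on every coordinate line through $x$. At any other point, $|f-E_if|\le C/\sqrt n$. Thus

$$\|f-E_if\|^2\le\frac C{nN^2}\qquad\text{for every }i. \tag{4.2}$$

Summing over $i$ gives $\mathcal G(f)\le CN^{-2}$. With (2.1), this proves (ii).

For (iii) we use an inequality for products of projections, familiar from the quantum union bound of Gao [7]. For any $g$, the two terms in $f-E_ig=(f-E_if)+E_i(f-g)$ are orthogonal. So

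$$\|f-E_ig\|^2\le\|f-E_if\|^2+\|f-g\|^2 .$$

By induction and (4.2), for any indices $i_1,\dots,i_t$,

$$\|f-E_{i_1}\cdots E_{i_t}f\|^2\le\frac{Ct}{nN^2} .$$

Start from the density $u=2\cdot\mathbf 1_{\{W>0\}}$ with respect to $\pi$. Then $\|u\|=\sqrt2$ and $\langle u,f\rangle=\int|f|\,d\pi\ge3/4$. After the coordinates $i_1,\dots,i_t$ have been updated, the expectation of $f$ is

$$\langle u,E_{i_1}\cdots E_{i_t}f\rangle\ge\frac34-\Big(\frac{2Ct}{nN^2}\Big)^{1/2}\ge\frac12,$$

provided $t\le cnN^2$. The bound survives averaging over a random order that is independent of the state. Since $|f|\le1$ and $\int f\,d\pi=0$, the total variation distance from $\pi$ is at least $1/4$. ∎
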